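\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Weighted directed networks under node differential privacy: a reduction to record-level privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted $p_0$ model attaches two parameters to each of the $n$ nodes of a directed network. Private inference in this model has been developed under edge differential privacy, which hides one relationship but not one person. We show that pure node differential privacy reduces to ordinary differential privacy for the table of node parameters. Assume that the parameters are bounded apart from a known density factor, and that the expected degrees are of order $D\ge\log n$. Given any $\epsilon$-differentially private mechanism for tables, we construct a node private mechanism that, under the model, approximates in total variation its output on a jittered moment estimate. For every $\epsilon$, a jitter of order $(\log n/D)^{1/2}$ gives privacy level $O(\epsilon)$. If $\epsilon$ is bounded away from zero and $D/\log n\to\infty$, a vanishing jitter gives level $(1+o(1))\epsilon$. For dense networks, and for sparse ones under stated conditions on $D$, this yields the exact limiting minimax risk for the node parameters at each fixed $\epsilon$, and sharp thresholds for uniform consistency and for matching the maximum likelihood estimator. The mechanisms are private on all networks, but they are not computationally efficient.
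\end{abstract}

\section{Introduction}

Many relational data sets are directed and weighted: people rate their acquaintances, banks lend to one another, and colleagues exchange messages. In such networks some nodes send or receive far more than others. \citet{HL81} described this heterogeneity by giving each node a sender parameter and a receiver parameter. Without its reciprocity term their model is the $p_0$ model, the directed counterpart of the $\beta$-model. Maximum likelihood is well understood in these models, although the number of parameters grows with the network [e.g., \citet{CDS11}, \citet{YLZ16}, \citet{ZCQY16}].

Relationships are often confidential, and differential privacy [\citet{DMNS06}] is the usual standard for protecting them. \citet{KS16} estimated the $\beta$-model from degrees perturbed by discrete Laplace noise, and \citet{Yan21} treated the $p_0$ model. \citet{W20} proved consistency and asymptotic normality of the corresponding moment estimator when the edges carry finitely many weights. More recently, \citet{CHKYY24} studied randomly flipped edges and \citet{MN26} obtained minimax rates in $\beta$-models. All of this work uses edge differential privacy.

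As \citet{W20} note, node differential privacy is the stronger requirement, since it hides a person together with all of that person's relationships. Noisy degrees are of little use here. One node can change every degree, so the Laplace noise must have order $n/\epsilon$, which for fixed $\epsilon$ is at least as large as the degrees. Node private methods for arbitrary graphs rely on Lipschitz extensions and projections [e.g., \citet{KNRS13}, \citet{RS16}, \citet{ASSSU26}]. In random graph models, particular targets have been treated one at a time. These include graphons and edge densities [\citet{BCSZ18}, \citet{CDHS24}] and community labels [\citet{KZ26}].

In this paper, we treat all targets in the weighted $p_0$ model at once. Imagine a curator who holds the table of true node parameters, one row per person, and who must satisfy only ordinary record-level privacy. A node private analysis of the network can do no better than this curator. Our main result is that it can do essentially as well. Any record-level mechanism can be run on a slightly jittered estimate of the table, and the result can be made purely node private by a modification that is rarely visible under the model. We assume that the parameters are bounded apart from a known density factor, and that the expected degrees have order $D\ge\log n$. The privacy parameter is multiplied by a constant, however small $\epsilon$ is. The factor is $1+o(1)$, with a vanishing jitter, when $\epsilon$ is bounded away from zero and $D/\log n\to\infty$. These are existence results, and we give no efficient algorithm for the modification.

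The reduction determines what becomes of the two theorems of \citet{W20} under node privacy. In a dense network with bounded parameters, uniform consistency is possible if and only if $\epsilon-\log n\to\infty$. The normal limit of the maximum likelihood estimator can be kept when $\epsilon\ge(1+\gamma)\log n$ for a fixed $\gamma>0$, and root-$n$ consistency requires $\epsilon\ge\log n-O(1)$. For fixed $\epsilon$ we identify the exact limit of the minimax risk. For $1/n\le\epsilon\le1$ we find the rate for releasing the distribution of the node parameters, up to a factor $(\log n)^{1/2}$.

The proofs build on several earlier ideas. Comparing a data set with its subsets, instead of with all its neighbors, goes back to \citet{CZ13} and \citet{RS16}. The closest predecessor is \citet{GKKMMZ23}, who combined deletions with concentration to turn item-level into user-level approximate privacy for independent and identically distributed data, with a square-root saving. In our problem each observation belongs to two people, each person has parameters that the output may reveal, and the privacy is pure. Smoothing degrees to limit the effect of one node on the others is also used by \citet{RSWZ26}. The extension from typical to all networks in Theorem~\ref{thm:all} follows the idea of \citet{BCSZ18} and shares its factor two. Theorem~\ref{thm:sharp} removes this factor by a covering argument.

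Section~\ref{sec:model} describes the model and the two notions of privacy. Section~\ref{sec:main} states the reduction, and Section~\ref{sec:app} applies it to estimation. Section~\ref{sec:disc} discusses its limits. The proofs of the theorems are in Section~\ref{sec:proofs}.

\section{Model and differential privacy}\label{sec:model}

\subsection{The weighted $p_0$ model}

A \emph{network} is a matrix $A=(a_{i,j})_{1\le i,j\le n}$ with zero diagonal and entries in $\{0,\ldots,q-1\}$, where $q\ge2$ is fixed. A \emph{table} is an element $t=(t_1,\ldots,t_n)$ of $(\R^2)^n$. We write $|t_i|$ for the $\ell_1$-norm of row $i$, and put $\|t\|_1=\sum_i|t_i|$ and $\|t\|_\infty=\max_i|t_i|$.

The parameter is a table $\theta$ with rows $\theta_i=(\alpha_i,\beta_i)$. Under $\P_\theta$ the weights $a_{i,j}$, $i\ne j$, are independent with
\[
\P_\theta(a_{i,j}=a)=\frac{\rho^a e^{a(\alpha_i+\beta_j)}}{\sum_{k=0}^{q-1}\rho^k e^{k(\alpha_i+\beta_j)}},\qquad a=0,\ldots,q-1 .
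\]
Here $\rho=\rho_n\in(0,1]$ is known. The dense case $\rho=1$ is the model of \citet{ZCQY16} and \citet{W20}, and $\rho\to0$ gives sparse networks.

Let $u=(1,-1)$, and let $t+gu$ be the table obtained by adding $gu$ to every row of $t$. Since $\P_{\theta+gu}=\P_\theta$, a restriction is needed. The customary choice $\beta_n=0$ lets one node move all the parameters, so it is unsuitable here. We call a table \emph{centered} if its two columns have the same sum, and for a fixed $b>0$ we put
\[
\Theta=\{\theta\in([-b,b]^2)^n:\ \theta\text{ is centered}\},\qquad D=n\rho,\qquad r=\Big(\frac{\log n}{D}\Big)^{1/2}.
\]
Throughout, $C$ and $c$ denote positive constants that depend only on $b$ and $q$ and may change from line to line. We always assume that $D\ge\log n$ and that $n\ge C$. Thus $n^{-1/2}\le r\le1$ and $rD\ge1$.

\subsection{Differential privacy}

A mechanism $Q$ assigns to each input a probability distribution $Q(\cdot\mid\text{input})$ on an output set. We say that two networks \emph{agree off} a set $S$ of nodes if they have the same entries $a_{i,j}$ for all $i,j\notin S$. The node distance $\delta(A,A')$ is the least size of such a set. It is a metric.

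\begin{definition}
A mechanism $Q$ on tables is \emph{$\epsilon$-record private} if $Q(B\mid t)\le e^\epsilon Q(B\mid t')$ for all events $B$ and all tables $t,t'$ that differ in one row. A mechanism $Q^*$ on networks is \emph{$\epsilon$-node private} if $Q^*(B\mid A)\le e^\epsilon Q^*(B\mid A')$ for all events $B$ and all networks with $\delta(A,A')\le1$.
\end{definition}

Node privacy is required for all networks, whether or not they resemble a draw from the model. One direction of the comparison between the two notions is immediate.

\begin{lemma}\label{lem:converse}
If $Q^*$ is $\epsilon$-node private, then $\theta\mapsto\E_\theta Q^*(\cdot\mid A)$ is $\epsilon$-record private.
\end{lemma}

\begin{proof}
If $\theta$ and $\theta'$ differ only in row $i$, then draws from $\P_\theta$ and $\P_{\theta'}$ can be coupled to agree off $\{i\}$.
\end{proof}

\section{Main Results}\label{sec:main}

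\subsection{A jittered moment estimator}

Write $\E_\theta a_{i,j}=\mu(\alpha_i+\beta_j)$. The derivatives $\mu'$ and $\mu''$ are the variance and the third central moment of a weight. Hence, on $[-2b-2,2b+2]$,
\begin{equation}\label{eq:mu}
c\rho\le\mu'\le C\rho,\qquad|\mu''|\le C\rho .
\end{equation}
We redefine $\mu$ outside $[-2b-1,2b+1]$ so that it is smooth and satisfies \eqref{eq:mu} on all of $\R$. Let $\mu(\theta)$ be the matrix with zero diagonal and entries $\mu(\alpha_i+\beta_j)$.

For a real matrix $X$ with zero diagonal, let $d(X)$ be its bi-degree table, whose $i$th row holds the $i$th row sum and the $i$th column sum. The moment estimator $\wh\theta(X)$ is the centered solution of
\begin{equation}\label{eq:moment}
d(\mu(\theta))=d(X).
\end{equation}
These are the stationarity equations of a strongly convex function on the centered tables. The solution therefore exists, is unique and is smooth in $X$. For a network, it is the maximum likelihood estimator whenever all $|\hat\alpha_i+\hat\beta_j|\le2b+1$. We show in \eqref{eq:sup} that $\|\wh\theta(A)-\theta\|_\infty\le Cr$ with probability at least $1-1/n$.

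Let $Q$ be an $\epsilon$-record private mechanism. We take its output set to be countable. Continuous outputs can be rounded, and none of our bounds depends on the fineness of the rounding. For a tuning constant $\eta>0$, define
\begin{equation}\label{eq:jitter}
\theta^{\mathrm J}=\wh\theta(A)+\sigma Z+\frac{Z_0}{n\eta}\,u,\qquad\sigma=\frac{\min(\epsilon,1)}{\eta}\,r ,
\end{equation}
where $Z_0$ and the $2n$ entries of the table $Z$ are independent standard logistic variables. We call $\sigma Z$ the jitter. The last term is a common shift, which changes neither the sums $\alpha_i+\beta_j$ nor the contrasts between nodes. The \emph{plug-in mechanism} $Q_\eta(\cdot\mid A)$ runs $Q$ on $\theta^{\mathrm J}$ and releases only the output of $Q$.

\subsection{From record privacy to node privacy}

The plug-in mechanism need not have a useful level of pure node privacy. The next two theorems show that it is close in total variation to a mechanism that does.

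\begin{theorem}\label{thm:all}
Assume that $D\ge\log n$. Let $Q$ be any $\epsilon$-record private mechanism with a countable output set, and let $0<\eta\le\min(\epsilon,\log n)$. Then there is a $(2\epsilon+C\eta)$-node private mechanism $Q^*$ such that
\[
\sup_{\theta\in\Theta}\E_\theta\,\TV\big(Q^*(\cdot\mid A),\,Q_\eta(\cdot\mid A)\big)\le\frac2n .
\]
\end{theorem}

\begin{remark}
The choice $\eta=\min(\epsilon,1)$ gives privacy level $C\epsilon$ with $\sigma=r$. Thus the scale of the jitter is the uniform error rate of the non-private estimator, and it does not grow as $\epsilon\to0$. No symmetry or smoothness is required of $Q$, and its output may refer to individual nodes.
\end{remark}

When $\epsilon$ is not small, risks can depend exponentially on $\epsilon$, and the factor two matters. It can then be removed.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:all}, assume also that $\eta\ge r$, and let $1/n\le\kappa\le\min(\eta,1/e)$. Then there is an $\epsilon^*$-node private mechanism $Q^*$ with
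\[
\epsilon^*=\epsilon+C\sqrt{\eta\,\{\epsilon+\log(1/\kappa)\}},\qquad
\sup_{\theta\in\Theta}\E_\theta\,\TV\big(Q^*(\cdot\mid A),\,Q_\eta(\cdot\mid A)\big)\le3\kappa .
\]
\end{theorem}

\begin{remark}
Suppose that $\epsilon$ is bounded away from zero and $D/\log n\to\infty$. The choice $\eta=\kappa=r^{1/2}$ gives $\epsilon^*=(1+o(1))\epsilon$, while the jitter and the total variation error tend to zero. Together with Lemma~\ref{lem:converse}, this says that node privacy for the network and record privacy for its parameters allow the same inferences, up to a vanishing perturbation of the parameters.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Estimation of the node parameters}

Let $\mathcal R(\epsilon)$ be the minimax risk for privately reporting a single known point of the square:
\[
\mathcal R(\epsilon)=\inf_K\ \sup_{x\in[-b,b]^2}\int\|z-x\|_2^2\,K(dz\mid x).
\]
The infimum is over \emph{$\epsilon$-private channels}, that is, kernels with $K(\cdot\mid x)\le e^\epsilon K(\cdot\mid x')$ for all $x,x'$. This quantity involves no network.

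\begin{theorem}\label{thm:nodes}
Below, $\widetilde\theta$ ranges over the $\epsilon$-node private estimators of $\theta$, and $n\to\infty$.

(i) If $\epsilon>0$ is fixed and $D/\log n\to\infty$, then
\[
\inf_{\widetilde\theta}\ \sup_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\E_\theta\|\widetilde\theta_i-\theta_i\|_2^2\ \longrightarrow\ \mathcal R(\epsilon).
\]

(ii) Let $\epsilon=\epsilon_n$ and $D/(\log n)^5\to\infty$. There are estimators with $\|\widetilde\theta-\theta\|_\infty=o_p(1)$ uniformly over $\Theta$ if and only if $\epsilon_n-\log n\to\infty$.

(iii) Let $\epsilon=\epsilon_n$ and $D\ge n^a$ for a fixed $a>0$. If $\epsilon_n\ge(1+\gamma)\log D$ for a fixed $\gamma>0$, then there are estimators with $|\widetilde\theta_i-\wh\theta_i(A)|=o_p(D^{-1/2})$, uniformly in the index $i$ and over $\Theta$. Conversely, if $|\widetilde\theta_1-\theta_1|=O_p(D^{-1/2})$ uniformly over $\Theta$, then $\epsilon_n\ge\log D-O(1)$.
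\end{theorem}

\begin{remark}
For $\rho=1$, part (iii) shows that any fixed set of contrasts keeps the normal limit of the maximum likelihood estimator [\citet{ZCQY16}] once $\epsilon_n\ge(1+\gamma)\log n$. Laplace noise on the degrees, calibrated to node privacy, falls below their sampling error only when $\epsilon_n/n^{1/2}\to\infty$. Some growth of $\epsilon_n$ is unavoidable in (ii) and (iii), because the target is an attribute of the protected person.
\end{remark}

\subsection{Estimation of the distribution of the node parameters}

At small $\epsilon$, a natural target is the empirical distribution $F_\theta$ of the points $\theta_1,\ldots,\theta_n$. It determines the law of the network up to relabeling, so a private estimate can be used to generate synthetic networks. Let $W_1$ denote the Wasserstein distance of order one.

\begin{theorem}\label{thm:dist}
Assume that $D\ge\log n$ and $1/n\le\epsilon\le1$. Then, with the infimum taken over all $\epsilon$-node private estimators,
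\[
\frac{c}{(n\epsilon)^{1/2}}\le\inf_{\widetilde F}\ \sup_{\theta\in\Theta}\E_\theta W_1(\widetilde F,F_\theta)\le\frac{C}{(n\epsilon)^{1/2}}+C\Big(\frac{\log n}{D}\Big)^{1/2}.
\]
\end{theorem}

The two bounds have the same order when $\epsilon\le\rho/\log n$. For $\rho=1$ they differ by at most a factor $C(\log n)^{1/2}$ in the whole range.

\section{Discussion}\label{sec:disc}

We have shown that, in the weighted $p_0$ model with bounded parameters, the leading cost of node privacy is that of protecting each person's own two parameters. Protecting that person's influence on everyone else costs only a small jitter. The proofs of Theorems~\ref{thm:all} and~\ref{thm:sharp} use the model only through the independence and boundedness of the weights, the bound $C\rho$ on their variances, and \eqref{eq:mu}. They therefore apply to other link functions with these properties.

Several questions remain. The mechanism $Q^*$ is defined by a maximum over exponentially many networks, and we do not know an efficient version. For very small $\epsilon$ we do not know whether the factor two in Theorem~\ref{thm:all} is needed. We have also not treated an unknown $\rho$ or unbounded parameters.

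\section{Proofs}\label{sec:proofs}

A set $S$ of nodes affects the estimates of the other nodes in two ways. The systematic part of this effect is cancelled by the moment equations (Lemma~\ref{lem:compare}). The random part is small with high probability, simultaneously for all $S$ (Lemma~\ref{lem:regular}). Together they give a pointwise comparison of output probabilities for typical networks (Lemma~\ref{lem:dom}), which we then extend to all networks.

\subsection{Preliminaries}

\subsubsection{Stability of the moment equations}

\begin{lemma}\label{lem:linear}
Let $U$ be a set of $m\ge3$ nodes, and let $c\rho\le w_{i,j}\le C\rho$ for distinct $i,j\in U$. Let $t=(x_i,y_i)_{i\in U}$ be centered, and let $v$ be the bi-degree table of the matrix $(w_{i,j}(x_i+y_j))_{i\ne j\in U}$. Then
\[
\|t\|_1\le\frac{C\|v\|_1}{\rho m},\qquad|t_i|\le\frac{C}{\rho m}\Big(|v_i|+\frac{\|v\|_1}{m}\Big).
\]
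\end{lemma}

\begin{proof}
Put $G=C\|v\|_\infty/(\rho m)$. Each $x_i$ is within $G$ of a weighted average of the numbers $-y_j$, $j\ne i$. Any two of the weight vectors share a mass of at least $c$. Writing $\mathrm{osc}$ for maximum minus minimum, we get $\mathrm{osc}(x)\le(1-c)\,\mathrm{osc}(y)+2G$, and the same with $x$ and $y$ exchanged. Hence all the numbers $x_i$ and $-y_j$ lie in an interval of length $CG$. Their sum is zero, so $\|t\|_\infty\le CG$.

The map $t\mapsto v$ is given by a symmetric matrix $V$ whose kernel is the orthogonal complement of the centered tables. Centering at most doubles the largest entry of a table. Thus the pseudo-inverse of $V$ has absolute row sums at most $C/(\rho m)$. By symmetry the same holds for its column sums, which is the first bound. The second follows from $|x_i|\le C|v_i|/(\rho m)+C\|t\|_1/m$ and its analogue for $y_i$.
\end{proof}

By the mean value theorem, Lemma~\ref{lem:linear} applies to the difference of any two tables $\theta,\theta'$, once that difference is centered on $U$. In this case $v$ is the bi-degree table of $\mu(\theta)-\mu(\theta')$ restricted to $U\times U$.

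\begin{lemma}\label{lem:est}
(i) If $\partial$ denotes the derivative in one entry of $X$, then $\|\partial\wh\theta(X)\|_1\le C/D$ and $\|\partial^2\wh\theta(X)\|_1\le C/D^2$.

(ii) If two networks $A,A'$ agree off $S$, then $|\wh\theta_j(A)-\wh\theta_j(A')|\le C|S|/D$ for $j\notin S$.

(iii) Every network satisfies $\|\wh\theta(A)\|_\infty\le Cn$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:linear} with all $n$ nodes. Differentiating \eqref{eq:moment} once gives a system for $\partial\wh\theta$ with $\|v\|_1=2$. Differentiating twice gives a system for $\partial^2\wh\theta$ with
\[
\|v\|_1\le C\rho\sum_{i\ne j}(\partial\hat\alpha_i+\partial\hat\beta_j)^2\le CD\|\partial\wh\theta\|_1^2\le C/D .
\]
In (ii), $v=d(A-A')$ has $|v_j|\le C|S|$ for $j\notin S$ and $\|v\|_1\le Cn|S|$. For (iii), compare $\wh\theta(A)$ with the zero table.
\end{proof}

\subsubsection{Smoothing by the jitter}

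Fix $Q$ and $\eta$ as in Theorem~\ref{thm:all}. For a table $t$ and an output $y$, put
\[
p_t(y)=\E\,Q\Big(y\Bigm|t+\sigma Z+\frac{Z_0}{n\eta}u\Big),
\]
so that $Q_\eta(\cdot\mid A)=p_{\wh\theta(A)}$. By record privacy, an output has probability zero either for all tables or for none. We discard those of the first kind. Inequalities between functions of $y$ are meant pointwise. For a set $S$ of nodes, define
\[
\Gamma_S(t,t')=\sum_{j\in S}\min\Big\{\epsilon,\ \frac{2\eta}{r}|t_j-t'_j|\Big\}.
\]

\begin{lemma}\label{lem:smooth}
The first and second partial derivatives of $t\mapsto\log p_t(y)$ are bounded in absolute value by $2\eta/r$ and $6\eta D$, respectively. If $t$ and $t'$ have the same rows outside $S$, then $p_t\le e^{\Gamma_S(t,t')}p_{t'}$. Finally, $p_{t+gu}\le e^{n\eta|g|}p_t$ for all $g\in\R$.
\end{lemma}

\begin{proof}
Let $\bar\epsilon=\min(\epsilon,1)$. The logistic density $f$ satisfies $|f'|\le f$ and $|f''|\le f$. Differentiating the density of $Z$ shows that a partial derivative of $p_t(y)$ of order $k\in\{1,2\}$ equals $\sigma^{-k}\E[Q(y\mid\cdot)\phi(Z)]$. Here $|\phi|\le1$, $\E\phi(Z)=0$, and $\phi$ depends on at most two rows of $Z$.

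Condition on $Z_0$ and the other rows. Then $Q(y\mid\cdot)$ varies by a factor of at most $e^{2\epsilon}$, and subtracting its infimum does not change the expectation. The derivative is therefore at most $(1-e^{-2\epsilon})\sigma^{-k}p_t(y)\le2\bar\epsilon\sigma^{-k}p_t(y)$ in absolute value. For the logarithm we obtain the bounds $2\bar\epsilon/\sigma=2\eta/r$ and
\[
\frac{6\bar\epsilon}{\sigma^2}=\frac{6\eta^2D}{\bar\epsilon\log n}\le6\eta D ,
\]
where we used $\eta\le\bar\epsilon\log n$. The mechanism $t\mapsto p_t$ is $\epsilon$-record private, so changing one row at a time gives the second claim. The last claim follows by translating $Z_0$.
\end{proof}

\subsubsection{Regular networks}

Let $A$ be a network and $\theta\in\Theta$. Put $R=A-\mu(\theta)$, and let $R(I,J)$ be the sum of its entries over $I\times J$. For a set $S$ of nodes, let $A^S$ be the matrix obtained from $A$ by replacing each entry with an index in $S$ by the corresponding entry of $\mu(\theta)$. Let $[x,t]_S$ be the table that has the rows of $t$ in $S$ and the rows of $x$ elsewhere. Put $\lambda=(\log n)/\eta\ge1$, and for two positive probability mass functions define
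\[
H(p,p')=\sum_yp(y)\Big(\frac{p(y)}{p'(y)}\Big)^\lambda+\sum_yp'(y)\Big(\frac{p'(y)}{p(y)}\Big)^\lambda .
\]
We call the pair $(A,\theta)$ \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] $\|d(R)\|_\infty\le C_1rD$, and $|R(I,J)|\le C_1rD\max(|I|,|J|)$ for all sets $I,J$.
\item[(R2)] For every nonempty $S$ and every table $t$ with $\|t\|_\infty\le n^2$,
\[
H\big(p_{[\wh\theta(A),t]_S},\ p_{[\wh\theta(A^S),t]_S}\big)\le n^{C_2|S|}.
\]
\end{itemize}

\begin{lemma}\label{lem:regular}
There are constants $C_1,C_2$, depending only on $b$ and $q$, such that for every $\theta\in\Theta$ the pair $(A,\theta)$ is regular with $\P_\theta$-probability at least $1-1/n$.
\end{lemma}

\begin{proof}
If $\max(|I|,|J|)=k$, then $R(I,J)$ is a sum of bounded independent centered variables, with variance at most $C\rho k^2\le CDk$. Since $r^2D=\log n$ and $rD\ge\log n$, Bernstein's inequality bounds the probability of $|R(I,J)|>C_1rDk$ by $2n^{-cC_1k}$ for $C_1\ge1$. There are at most $(n+1)^{2k}$ such pairs of sets. Each row and column sum obeys a bound of the same form with $k=1$. Hence (R1) fails with probability at most $1/(2n)$ if $C_1$ is large.

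For (R2), fix $S$ with $|S|=k$, a table $t$ and an output $y$. Let $\psi(X)=\log p_{[\wh\theta(X),t]_S}(y)$. By Lemmas~\ref{lem:est} and~\ref{lem:smooth}, the derivatives of $\psi$ in any one entry satisfy
\[
|\partial\psi|\le\frac{C\eta}{rD},\qquad|\partial^2\psi|\le\frac{C\eta D}{D^2}+\frac{C\eta}{rD^2}\le\frac{C\eta}{D}.
\]
Let $s\in\{1+\lambda,-\lambda\}$ and $F=e^{s\psi}$. Since $|s|\eta\le2r^2D$, we have $|\partial F|\le CrF$ and $|\partial^2F|\le Cr^2F$. In particular, $F$ changes by a bounded factor as one entry ranges over $[0,q-1]$.

Now average $F$ over one weight $a_{i,j}$, with all other entries fixed. In the Taylor expansion about the mean of $a_{i,j}$, the linear term vanishes and the variance is at most $C\rho$. The average is thus at most $1+C\rho r^2$ times the value at the mean. Doing this in turn for the at most $2kn$ weights with an index in $S$ gives
\[
\E_\theta[F(A)\mid A^S]\le e^{Ckn\rho r^2}F(A^S)=n^{Ck}F(A^S).
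\]
Multiply by $e^{(1-s)\psi(A^S)}$, and sum over $y$ and the two values of $s$. This shows that the left side of (R2) has expectation at most $2n^{Ck}$.

Only the rows of $t$ in $S$ matter. Round their entries to the nearest multiples of $r$, which leaves at most $n^{6k}$ possibilities. By Lemma~\ref{lem:smooth}, rounding changes $H$ by a factor of at most $e^{2\eta k(1+2\lambda)}\le n^{6k}$. There are at most $n^k$ sets of size $k$. Markov's inequality and a union bound show that (R2) fails with probability at most $1/(2n)$ if $C_2$ is large.
\end{proof}

By (R1) and Lemma~\ref{lem:linear}, every regular pair satisfies
\begin{equation}\label{eq:sup}
\|\wh\theta(A)-\theta\|_\infty\le Cr .
\end{equation}
Splitting a set $I$ according to signs in (R1) also gives
\begin{equation}\label{eq:cut}
\sum_{i\in I}\big(|R(\{i\},J)|+|R(J,\{i\})|\big)\le CrD\max(|I|,|J|).
\end{equation}

Let $\T$ be the set of networks that form a regular pair with some $\theta\in\Theta$. Then $\P_\theta(\T)\ge1-1/n$ for all $\theta\in\Theta$. For each $A\in\T$ we fix one such $\theta$ and use it to define $R$ and $A^S$.

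\begin{lemma}\label{lem:compare}
Let $A,A'\in\T$ agree off $S$. There is a number $g=g(A,A',S)$ with $|g|\le C|S|/n$ such that
\begin{align}
\sum_{j\notin S}\big|\wh\theta_j(A^S)-\wh\theta_j(A'^S)-gu\big|&\le Cr|S|,\label{eq:comp1}\\
\sum_{j\in W}\big|\wh\theta_j(A)-\wh\theta_j(A')-gu\big|&\le Cr\max(|W|,|S|)\quad\text{for all }W\subseteq S^c.\label{eq:comp2}
\end{align}
\end{lemma}

\begin{proof}
Let $U=S^c$, $\bar\theta=\wh\theta(A^S)$ and $\bar\theta'=\wh\theta(A'^S)$. Let $\theta$ be the parameter fixed for $A$. The matrix $A^S-\mu(\theta)$ is the restriction of $R$ to $U\times U$. Its bi-degree table vanishes on $S$, and by \eqref{eq:cut} it has $\ell_1$-norm at most $CrD|U|$. Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:bar}
\|\bar\theta-\theta\|_1\le Cr|U|,\qquad|\bar\theta_i-\theta_i|\le Cr\quad(i\in S).
\end{equation}
For $j\in U$, the out-degree equation in \eqref{eq:moment} reads
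\[
\sum_{i\in U\setminus\{j\}}\{\mu(\bar\alpha_j+\bar\beta_i)-a_{j,i}\}=\sum_{i\in S}\{\mu(\alpha_j+\beta_i)-\mu(\bar\alpha_j+\bar\beta_i)\}.
\]
By \eqref{eq:bar}, the absolute values of the right sides sum over $j\in U$ to at most $C\rho r|S||U|$. The same bound holds for the in-degree equations, and for $A'$. Since $A=A'$ on $U\times U$, the bi-degree table of $\mu(\bar\theta)-\mu(\bar\theta')$ restricted to $U\times U$ has $\ell_1$-norm at most $C\rho r|S||U|$.

If $|U|\ge3$, choose $g$ so that $\bar\theta-\bar\theta'-gu$ is centered on $U$. Lemma~\ref{lem:linear} on $U$ then gives \eqref{eq:comp1}. Since $\bar\theta$ and $\bar\theta'$ are centered,
\[
2|U|g=\sum_{j\in U}\langle\bar\theta_j-\bar\theta'_j,u\rangle=-\sum_{j\in S}\langle\bar\theta_j-\bar\theta'_j,u\rangle .
\]
With \eqref{eq:bar}, this yields $|g|\le C\min(|U|,|S|)/|U|\le C|S|/n$. If $|U|\le2$, then $r|S|\ge1$, and \eqref{eq:comp1} holds with $g=0$ by \eqref{eq:bar}.

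Finally, by \eqref{eq:cut}, the table $v=d(A-A^S)$ satisfies $\|v\|_1\le CrDn$ and $\sum_{j\in W}|v_j|\le CrD\max(|W|,|S|)$. The second bound of Lemma~\ref{lem:linear} gives $\sum_{j\in W}|\wh\theta_j(A)-\bar\theta_j|\le Cr\max(|W|,|S|)$. The same holds for $A'$, so \eqref{eq:comp2} follows from \eqref{eq:comp1}.
\end{proof}

\subsection{Proofs for Theorem 1}

A \emph{marked table} is a triple $M=(A,S_0,t)$ in which $A\in\T$, $\|t\|_\infty\le n^2$, and $t$ has the same rows as $\wh\theta(A)$ outside $S_0$. The next lemma brackets $p_t$ between two functions that can be compared pointwise across networks.

\begin{lemma}\label{lem:dom}
To each marked table $M=(A,S_0,t)$ one can assign functions $0\le p_M^-\le p_t\le p_M^+$ with $\sum_y|p_M^\pm(y)-p_t(y)|\le n^{-2}$ and the following property. Let $M'=(A',S_0',t')$ be another marked table, and let $A,A'$ agree off a set $S\supseteq S_0\cup S_0'$. Then, with $g=g(A,A',S)$,
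\begin{equation}\label{eq:dom}
p_{M'}^-\le\exp\{C\eta|S|+\Gamma_S(t,t'+gu)\}\,p_M^+ .
\end{equation}
\end{lemma}

\begin{proof}
For nonempty $S\supseteq S_0$, let $p_{M,S}=p_{[\wh\theta(A^S),t]_S}$. Put $C_3=C_2+4$ and
\[
p_M^-=\min\Big\{p_t,\ \min_Se^{C_3\eta|S|}p_{M,S}\Big\},\qquad
p_M^+=\max\Big\{p_t,\ \max_Se^{-C_3\eta|S|}p_{M,S}\Big\},
\]
where $S$ ranges over these sets. For each of them $[\wh\theta(A),t]_S=t$, so (R2) bounds $H(p_t,p_{M,S})$. By Markov's inequality, the set where $p_t>e^{C_3\eta|S|}p_{M,S}$ has $p_t$-probability at most
\[
e^{-\lambda C_3\eta|S|}n^{C_2|S|}=n^{-4|S|}.
\]
The same holds with $p_t$ and $p_{M,S}$ exchanged. Summing over $S$ gives $\sum_y|p_M^\pm(y)-p_t(y)|\le\sum_{k\ge1}n^{-3k}\le n^{-2}$.

If $S$ is empty, then $M=M'$ and \eqref{eq:dom} is clear. Otherwise, pass from the table $[\wh\theta(A'^S),t']_S$ to $[\wh\theta(A^S),t]_S$ in three steps: add $gu$ to every row, change the rows outside $S$, and change the rows in $S$. By Lemmas~\ref{lem:smooth} and~\ref{lem:compare}, these steps change the logarithm of each output probability by at most $C\eta|S|$, $C\eta|S|$ and $\Gamma_S(t,t'+gu)$. Now use $p_{M'}^-\le e^{C_3\eta|S|}p_{M',S}$ and $p_{M,S}\le e^{C_3\eta|S|}p_M^+$.
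\end{proof}

We will also use the following fact. If $p$ is a probability mass function, $f\ge0$ and $\sum_y|f(y)-p(y)|\le\xi<1$, then normalizing $f$ gives a distribution within total variation distance $\xi$ of $p$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For $A\in\T$, write $p_A^\pm$ for the functions assigned to $(A,\emptyset,\wh\theta(A))$. Since $\Gamma_S\le\epsilon|S|$, Lemma~\ref{lem:dom} gives
\[
p_{A'}^-\le e^{\epsilon'\delta(A,A')}p_A^+\qquad(A,A'\in\T),
\]
where $\epsilon'=\epsilon+C\eta$. For an arbitrary network $A$, define
\[
f_A=\max_{A'\in\T}e^{-\epsilon'\delta(A,A')}p_{A'}^-,\qquad Q^*(y\mid A)=\frac{f_A(y)}{\sum_zf_A(z)}.
\]
The denominator is positive and finite. When one node is changed, the numerator and the denominator each change by a factor of at most $e^{\epsilon'}$. Hence $Q^*$ is $2\epsilon'$-node private.

If $A\in\T$, then $p_A^-\le f_A\le p_A^+$. Thus $Q^*(\cdot\mid A)$ is within total variation distance $2n^{-2}$ of $Q_\eta(\cdot\mid A)$. Since $\P_\theta(\T)\ge1-1/n$, the theorem follows.
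\end{proof}

\subsection{Proofs for Theorem 2}

The factor two above comes from the denominator, so we need a denominator that varies slowly. We first extend the comparison to all networks near $\T$. We then show that the total mass stays under control far from $\T$, where it can be damped.

Let $h(A)=\min_{A'\in\T}\delta(A,A')$. Fix an integer $k_0$ with $1\le k_0\le4rD$, to be chosen later, and put $\T^+=\{A:h(A)\le k_0\}$. The constants in the next two lemmas do not depend on $k_0$.

For $A\in\T^+$, fix $A^\circ\in\T$ and a set $S_A$ of size $h(A)$ such that $A$ and $A^\circ$ agree off $S_A$. Put
\[
\tau(A)=[\wh\theta(A^\circ),\wh\theta(A)]_{S_A}.
\]
Suppose that $\|t\|_\infty\le n^2$ and that $t$ equals $\tau(A)$ outside a set $S_0$. We write $p^\pm_{A,S_0,t}$ for the functions assigned to the marked table $(A^\circ,S_A\cup S_0,t)$, and abbreviate $p_A^\pm=p^\pm_{A,\emptyset,\tau(A)}$. For $A\in\T$ this agrees with the earlier notation. All tables used below have $\|t\|_\infty\le Cn\le n^2$, by Lemma~\ref{lem:est}(iii).

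\begin{lemma}\label{lem:near}
Let $A,A'\in\T^+$ agree off $S$, and put $k=|S|+h(A)+h(A')$. There is a number $g$, depending only on $A,A',S$, with $|g|\le Ck/n$ such that
\begin{equation}\label{eq:near1}
\sum_{j\in W}|\tau_j(A)-\tau_j(A')-gu|\le Cr\max(|W|,k)\quad\text{for all }W\subseteq S^c .
\end{equation}
Moreover, for all $S_0\subseteq S$ and all $t$ as above,
\begin{equation}\label{eq:near2}
p^-_{A'}\le\exp\{C\eta k+\Gamma_S(t,\tau(A')+gu)\}\,p^+_{A,S_0,t}.
\end{equation}
\end{lemma}

\begin{proof}
The networks $A^\circ$ and $A'^\circ$ agree off $\bar S=S\cup S_A\cup S_{A'}$, and $|\bar S|\le k$. Let $g=g(A^\circ,A'^\circ,\bar S)$. The terms of \eqref{eq:near1} with $j\notin\bar S$ are covered by \eqref{eq:comp2}.

By Lemma~\ref{lem:est}(ii), $\|\tau(A)-\wh\theta(A)\|_\infty\le Ch(A)/D$, and likewise for $A'$. The same lemma gives $|\wh\theta_j(A)-\wh\theta_j(A')|\le C|S|/D$ for $j\notin S$. Hence each term with $j\in\bar S\setminus S$ is at most $Ck/D$. There are at most $2k_0\le8rD$ such terms, which proves \eqref{eq:near1}.

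Now apply Lemma~\ref{lem:dom} with the set $\bar S$. On $\bar S\setminus S$ we have $t=\tau(A)$. By \eqref{eq:near1}, these rows contribute at most $C\eta k$ to $\Gamma_{\bar S}$. This gives \eqref{eq:near2}.
\end{proof}

Two networks at distance $\ell$ from $A$ may be at distance $2\ell$ from each other. Comparing all of them with a single one would therefore cost $e^{2\epsilon\ell}$. The next lemma reduces the leading cost to $e^{\epsilon\ell}$.

\begin{lemma}\label{lem:cover}
Assume that $r\le\eta\le\epsilon$. For any network $A$ and any integer $0\le\ell\le n$, let $\mathcal N=\{A'\in\T^+:\delta(A,A')\le\ell\}$. Then
\[
\sum_y\max_{A'\in\mathcal N}p^-_{A'}(y)\le2\exp\{\epsilon\ell+C\sqrt{\epsilon\eta}\,(\ell+k_0)\},
\]
where the maximum over an empty set is zero.
\end{lemma}

\begin{proof}
Assume that $\mathcal N$ is nonempty. Put $k=2(\ell+k_0)$ and $m=\lceil(\epsilon/\eta)^{1/2}\rceil$. Then $\epsilon/m\le\sqrt{\epsilon\eta}$ and $m\eta\le2\sqrt{\epsilon\eta}$. For each $A'\in\mathcal N$, fix a set $S(A')$ of at most $\ell$ nodes off which it agrees with $A$. Any two members $A',A''$ of $\mathcal N$ then agree off $S(A')\cup S(A'')$.

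Fix $A_0\in\mathcal N$ and let $S_0=S(A_0)$. We fill in the rows of $S_0$ from a few other members of $\mathcal N$. For as long as possible, choose $A_1,A_2,\ldots\in\mathcal N$ such that
\[
W_i=S_0\setminus\big(S(A_i)\cup W_1\cup\cdots\cup W_{i-1}\big)
\]
has more than $\ell/m$ elements. These are disjoint subsets of $S_0$, so the process stops after $\nu\le m$ steps. At that point
\begin{equation}\label{eq:left}
\big|S_0\setminus\big(S(A')\cup W_1\cup\cdots\cup W_\nu\big)\big|\le\ell/m\qquad\text{for all }A'\in\mathcal N .
\end{equation}

Let $\mathcal G$ be the set of vectors $\gamma\in\R^\nu$ whose entries are multiples of $r$ of absolute value at most $2Ck/n$, where $C$ is the constant in the bound on $g$ in Lemma~\ref{lem:near}. Since $1/(rn)\le r\le\eta$,
\begin{equation}\label{eq:list}
|\mathcal G|\le\Big(1+\frac{Ck}{rn}\Big)^m\le e^{Cm\eta k}.
\end{equation}
For $\gamma\in\mathcal G$, let $t^\gamma$ equal $\tau(A_i)+\gamma_iu$ on $W_i$ for $i=1,\ldots,\nu$, and $\tau(A_0)$ elsewhere.

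Take any $A'\in\mathcal N$ and put $S=S_0\cup S(A')$. Let $g$ be the number given by Lemma~\ref{lem:near} for $(A_0,A',S)$, and let $g_i$ be the one given for $(A_i,A',S(A_i)\cup S(A'))$. Rounding each $g-g_i$ towards zero to a multiple of $r$ gives a vector $\gamma\in\mathcal G$. By \eqref{eq:near1},
\[
\sum_{j\in W_i\setminus S(A')}|t_j^\gamma-\tau_j(A')-gu|\le Crk,\qquad i=1,\ldots,\nu .
\]
Thus the rows in the sets $W_i\setminus S(A')$ contribute at most $Cm\eta k$ to $\Gamma_S(t^\gamma,\tau(A')+gu)$. The rows in $S(A')$ contribute at most $\epsilon\ell$. By \eqref{eq:left}, the remaining rows contribute at most $\epsilon\ell/m$. Hence \eqref{eq:near2} gives
\[
p^-_{A'}\le\exp\{\epsilon\ell+C\sqrt{\epsilon\eta}\,k\}\sum_{\gamma\in\mathcal G}p^+_{A_0,S_0,t^\gamma}.
\]
The right side does not depend on $A'$, and each function in the sum has total mass at most $2$. The lemma now follows from \eqref{eq:list}.
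\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $C_4\ge1$ be at least twice the constants in Lemmas~\ref{lem:near} and~\ref{lem:cover}, and put
\[
L=\log(1/\kappa),\qquad\zeta=C_4\sqrt{\eta(\epsilon+L)},\qquad k_0=\lceil3L/\zeta\rceil .
\]
Since $L\le\log n$ and $\eta\ge r\ge1/D$, we have $k_0\le1+3(L/\eta)^{1/2}\le4rD$, as required. We also have $\kappa\le\eta\le\zeta$ and $\eta k_0\le4\zeta$.

Fix an output $y_0$. For an arbitrary network $A$, define
\[
f_A=\max_{A'\in\T^+}e^{-(\epsilon+2\zeta)\delta(A,A')}p^-_{A'},\qquad\Phi(A)=\sum_yf_A(y),
\]
and
\[
Q^*(y\mid A)=\frac{e^{-2\zeta h(A)}f_A(y)+\kappa\,1\{y=y_0\}}{e^{-2\zeta h(A)}\Phi(A)+\kappa}.
\]
When one node is changed, the numerator changes by a factor of at most $e^{\epsilon+4\zeta}$. We show that the denominator changes by a factor of at most $e^{C\zeta}$. Since $h$ is integer valued and changes by at most one, either both networks have $h\le k_0$ or both have $h\ge k_0$.

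Suppose first that $h(A)\le k_0$. Apply \eqref{eq:near2} with $S_0=\emptyset$, using $\Gamma_S\le\epsilon|S|$ and $h(A')\le h(A)+\delta(A,A')$. This gives
\begin{equation}\label{eq:sandwich}
p_A^-\le f_A\le e^{C\eta h(A)}p_A^+ .
\end{equation}
Hence $|\log\Phi(A)|\le C\eta k_0+2n^{-2}\le C\zeta$. Between two neighboring networks of this kind, $e^{-2\zeta h}\Phi$ changes by a factor of at most $e^{C\zeta}$, and so does the denominator.

Suppose next that $h(A)\ge k_0$. By Lemma~\ref{lem:cover},
\[
\Phi(A)\le\sum_{\ell=0}^ne^{-(\epsilon+2\zeta)\ell}\cdot2e^{\epsilon\ell+\zeta(\ell+k_0)}\le2e^{\zeta k_0}\Big(1+\frac1\zeta\Big)\le\frac{4e^{\zeta k_0}}{\kappa}.
\]
Thus $e^{-2\zeta h(A)}\Phi(A)\le4e^{-\zeta k_0}/\kappa\le4\kappa^2$. The denominator lies between $\kappa$ and $\kappa(1+4\kappa)$, so it changes by a factor of at most $e^{4\zeta}$. This proves that $Q^*$ is $(\epsilon+C\zeta)$-node private.

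Finally, let $A\in\T$, so that $h(A)=0$. By \eqref{eq:sandwich}, the numerator is within $\ell_1$-distance $\kappa+2n^{-2}$ of $Q_\eta(\cdot\mid A)$. The expected total variation distance is therefore at most $\kappa+2n^{-2}+1/n\le3\kappa$.
\end{proof}

\subsection{Proofs for Theorem 3}

\begin{proof}[Proof of (i)]
All estimates may be projected onto the square, so the loss is bounded. Fix $\gamma\in(0,1)$.

For the upper bound, take an $\epsilon$-private channel $K$ with finitely many outputs and maximal risk at most $\mathcal R(\epsilon)+\gamma$. Replace it by $(1-\gamma)K(\cdot\mid x)+\gamma K(\cdot\mid0)$. This adds at most $C\gamma$ to the risk. The second component carries at least a fraction $\gamma e^{-\epsilon}$ of the probability of every event. Hence the new likelihood ratios are at most $e^\epsilon-\gamma(1-e^{-\epsilon})$, and the new channel is $\epsilon_0$-private for a fixed $\epsilon_0\in(0,\epsilon)$.

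Let $Q$ project each row onto the square and pass it independently through this channel. Then $Q$ is $\epsilon_0$-record private. Theorem~\ref{thm:sharp} with $\eta=\kappa=r^{1/2}$ gives a mechanism that is $\epsilon$-node private for large $n$. By \eqref{eq:jitter} and \eqref{eq:sup}, $\theta^{\mathrm J}_i-\theta_i\to0$ in probability, uniformly in $i$ and $\theta$. The risk is therefore at most $\mathcal R(\epsilon)+C\gamma+o(1)$.

For the lower bound, take a finite grid of mesh $\gamma$ in the square, symmetric under $x\mapsto-x$. Inputs can be rounded to the grid, so the minimax risk over it is at least $\mathcal R(\epsilon)-C\gamma$. The $\epsilon$-private channels form a convex set. By the minimax theorem for a finite parameter set, some prior on the grid has Bayes risk at least $\mathcal R(\epsilon)-C\gamma$. The Bayes risk is concave in the prior and invariant under $x\mapsto-x$, so we may take this prior to be symmetric. Rescale it by $1-\gamma$, which lowers the Bayes risk by at most $C\gamma$.

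Draw the $n$ rows of a table independently from this prior. Centering the table does not change the law of the network. It moves each row by $O_p(n^{-1/2})$, and gives an element of $\Theta$ with probability tending to one. By Lemma~\ref{lem:converse}, the law of $\widetilde\theta_i$ given the uncentered $i$th row is an $\epsilon$-private channel. Hence the minimax risk is at least $\mathcal R(\epsilon)-C\gamma-o(1)$. Letting $\gamma\to0$ completes the proof.
\end{proof}

For the other two upper bounds, let $Q$ be randomized response on a regular grid of $N$ points in $[-b-1,b+1]^2$. Independently for each row, it reports the nearest grid point with probability $e^{\epsilon_0}/(e^{\epsilon_0}+N-1)$, and each other grid point with probability $1/(e^{\epsilon_0}+N-1)$. This mechanism is $\epsilon_0$-record private. Each row is misreported with probability at most $Ne^{-\epsilon_0}$.

\begin{proof}[Proof of (ii)]
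Suppose that $\epsilon_n-\log n\to\infty$. We may assume that $\epsilon_n\le2\log n$. Take $\eta=\kappa=1/\log n$. The term added to the privacy level in Theorem~\ref{thm:sharp} is then bounded by a constant $C_5$, and we put $\epsilon_0=\epsilon_n-C_5$. Let $N\to\infty$ so slowly that $nNe^{-\epsilon_0}\to0$. With probability tending to one, no row is misreported. Also $\sigma=r\log n$, so $\|\theta^{\mathrm J}-\theta\|_\infty=O_p(r\log^2n)=o_p(1)$. Theorem~\ref{thm:sharp} now gives a uniformly consistent $\epsilon_n$-node private estimator.

Conversely, let $\widetilde\theta$ be uniformly consistent, and fix an integer $m$. Consider the $nm$ tables with exactly one nonzero row, equal to $(kb/m,kb/m)$ for some $1\le k\le m$. They belong to $\Theta$, and the $\|\cdot\|_\infty$-balls of radius $b/(2m)$ around them are disjoint. For large $n$, the estimator falls in each ball with probability at least $1/2$ when the center of that ball is the true parameter. By Lemma~\ref{lem:converse}, each ball then has probability at least $e^{-\epsilon_n}/2$ under the zero table. Hence $e^{\epsilon_n}\ge nm/2$ for large $n$. Since $m$ is arbitrary, $\epsilon_n-\log n\to\infty$.
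\end{proof}

\begin{proof}[Proof of (iii)]
Take $\epsilon_0=(1+\gamma/2)\log D$, $N\asymp D^{1+\gamma/4}$, $\eta=(\log n)^{3/4}$ and $\kappa=1/\log n$. Theorem~\ref{thm:sharp} gives privacy level $\epsilon_0+O((\log n)^{7/8})$, which is at most $\epsilon_n$ for large $n$. The mesh of the grid, the scale $\sigma=D^{-1/2}(\log n)^{-1/4}$ and the scale $1/(n\eta)$ are all $o(D^{-1/2})$. Since $Ne^{-\epsilon_0}\to0$, the first claim follows.

For the converse, choose $C_6$ such that $|\widetilde\theta_1-\theta_1|\le C_6D^{-1/2}$ with probability at least $1/2$, for all $\theta\in\Theta$ and all large $n$. Take at least $cD/C_6^2$ points of $[-b/2,b/2]^2$ at mutual $\ell_1$-distances at least $4C_6D^{-1/2}$. For each point, form the table with that first row and all other rows zero. Centering moves each row by at most $b/n$ and gives an element of $\Theta$. Hence the balls of radius $C_6D^{-1/2}$ around the centered first rows are disjoint for large $n$. As in (ii), Lemma~\ref{lem:converse} gives $e^{\epsilon_n}\ge cD/C_6^2$.
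\end{proof}

\subsection{Proofs for Theorem 4}

We use the following result of \citet{HVZ23}. For $n$ points in the unit square and $n\epsilon_0\ge1$, there is an $\epsilon_0$-differentially private mechanism that outputs a finite synthetic data set whose empirical distribution is at expected $W_1$-distance at most $C(n\epsilon_0)^{-1/2}$ from that of the input.

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $\epsilon_0=\epsilon/(2+C)$, with $C$ from Theorem~\ref{thm:all}. If $n\epsilon_0<1$, the upper bound is trivial. Otherwise, let $Q$ project the rows onto $[-b,b]^2$, run the rescaled mechanism above, and round the synthetic points to a grid of mesh $1/n$. Apply Theorem~\ref{thm:all} with $\eta=\epsilon_0$, so that $\sigma=r$. By \eqref{eq:jitter} and \eqref{eq:sup}, the expected $W_1$-distance between $F_\theta$ and the empirical distribution of the projected rows of $\theta^{\mathrm J}$ is at most $C\{r+1/(n\epsilon)\}$. Replacing $Q_\eta$ by $Q^*$ adds at most $C/n$. This proves the upper bound.

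For the lower bound, let $\ell=\lceil1/(4\epsilon)\rceil$ and $m=\lfloor n/(2\ell)\rfloor$. Then $1\le m\le2n\epsilon$, $2\ell m\ge n/2$ and $2\ell\epsilon\le3$. Choose $2m$ points $x_{k,0},x_{k,1}$, $k=1,\ldots,m$, in $[b/2,b]^2$ at mutual distances at least $cm^{-1/2}$. For $\omega\in\{0,1\}^m$, form a table $\theta^\omega\in\Theta$ whose $k$th block consists of $\ell$ rows equal to $x_{k,\omega_k}$ and $\ell$ rows equal to $-x_{k,\omega_k}$. The remaining rows are zero. Then
\[
W_1(F_{\theta^\omega},F_{\theta^{\omega'}})\ge cm^{-3/2}\,\#\{k:\omega_k\ne\omega'_k\}.
\]
Let $\omega$ be uniformly distributed. Given an estimator $\widetilde F$, let $\widetilde\omega$ minimize $W_1(\widetilde F,F_{\theta^{\omega'}})$ over $\omega'$. Changing one bit changes $2\ell$ rows. By Lemma~\ref{lem:converse}, it changes the output probabilities by a factor of at most $e^3$. Thus $\P(\widetilde\omega_k\ne\omega_k)\ge1/(1+e^3)$ for each $k$, and
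\[
\E\,W_1(\widetilde F,F_{\theta^\omega})\ge\tfrac12\,\E\,W_1(F_{\theta^{\widetilde\omega}},F_{\theta^\omega})\ge cm^{-1/2}\ge c(n\epsilon)^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
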